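# Sharp Limits of Higher-order Estimation in a Model for the Counterfactual Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Carone, Díaz and van der Laan (2014) observe that a parameter with gradients up to order $k$ can be estimated efficiently if the initial estimator converges faster than $n^{-1/[2(k+1)]}$. We determine how far this condition can be weakened for a counterfactual mean in a family of semiparametric models. For each $k\ge2$, a uniformly distributed vector of $d$ binary covariates is remeasured $k-1$ times with independent errors of unknown law. The outcome depends on the first measurement and the treatment on the last. Under positivity and bounded densities, bounded gradients exist up to order $k$.

If $d\ge(\log n)^2$ and the initial estimator has $L^2$ error at most $r\in[n^{-1/2},(\log n)^{-1/2}]$, the minimax root mean squared error is of order
$$n^{-1/2}+r^2\min\{r,(d/n)^{1/2}\}^{k-1}.$$
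The rate condition is therefore necessary for uniform efficiency when $d\ge n^{k/(k+1)}$. For polynomially smaller $d$ it can be weakened, but U-statistics of no fixed order achieve this in mean square. For polynomially small $r$, we find the minimax risk at every order $\nu\ge k$, up to logarithmic factors. Finally, at a constant initial estimator, a polynomial-time method beats the remainder $r^{k+1}$ in some polynomial scaling of $d$ and $r$ if and only if parities with noise can be learned in polynomial time.

## 1 Introduction

### 1.1 Motivation

A first-order targeted minimum loss-based estimator (TMLE) typically needs nuisance estimators that converge faster than $n^{-1/4}$. Carone et al. (2014) construct a TMLE of order $k$. They note that, when an expansion of that order exists, a rate faster than $n^{-1/[2(k+1)]}$ suffices. Their running example, the counterfactual mean, has no second-order gradient in the nonparametric model with continuous covariates. They suggest that it may have one in a smaller model.

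We ask three questions about their rate condition. Is it necessary? Where it is not, can further gradients, exact or approximate, close the gap? Can any feasible algorithm do so? We answer these questions in models where the counterfactual mean has the required expansion.

### 1.2 Review of related work

Higher-order expansions go back to Pfanzagl (1985). Robins et al. (2008) developed them into a general method of estimation; Wang and van der Laan (2026) give a recent review.

We use the structure-agnostic formulation of Balakrishnan et al. (2023), in which the truth is only known to be close to a given initial estimator. Jin and Syrgkanis (2025) show that first-order estimators of treatment effects and other linear functionals are optimal in this sense. Their result corresponds to $k=1$ below. Mackey et al. (2018) obtain higher-order remainders in partially linear models with non-Gaussian treatment noise.

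The closest lower bounds of higher order are those of Nemirovski (2000) and Koltchinskii and Zhilova (2021). They concern Gaussian models and take a worst case over smooth functionals, using functionals built for that purpose. Our bounds are for the counterfactual mean, and they distinguish between classes of estimators. Cai and Low (2005) showed that quadratic estimators of a quadratic functional can be suboptimal over parameter sets that are not quadratically convex. We find a related effect over $L^2$ balls and quantify it at each order.

Several of our tools are borrowed:

- Convolutions of densities can be estimated by U-statistics (Frees, 1994).
- Bounds on low-degree parts of a likelihood ratio are surveyed by Kunisky et al. (2019).
- Bounding degree through a univariate polynomial is the method of Nisan and Szegedy (1994).
- The reduction from finding large Fourier coefficients to learning noisy parities is due to Feldman et al. (2009).

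### 1.3 Contributions and outline

Let the initial error be $r=n^{-\rho}$ and the covariate dimension be $d=\lceil n^\gamma\rceil$, with $\rho\in(0,1/2)$ and $\gamma>0$ rational. Put
$$\rho_k=\frac1{2(k+1)},\qquad \rho_*=\frac{1-(k-1)(1-\gamma)}4 .$$
In the model of Section 2, root-$n$ estimation is possible when $\rho$ is above the threshold in the table and impossible when it is below.

| Class of estimators | Threshold |
|---|---|
| All estimators | $\min(\rho_k,\rho_*)$ |
| Order at most $d/\log n$, in mean square | $\rho_k$ |
| Polynomial time, at a constant initial estimator, if noisy parities are hard to learn | $\rho_k$ |

Section 2 defines the model and Section 3 derives its gradients. Sections 4 and 5 give the statistical and computational limits, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Overview of the estimation problem

### 2.1 A model with remeasured covariates

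Fix $k\ge2$ and $\delta\in(0,1/4]$. Let $G=\{0,1\}^d$ with addition modulo 2, where $d=\infty$ is allowed. Integrals, convolutions and the $L^2$ norm $\|\cdot\|$ on $G$ refer to the uniform distribution.

We observe $n$ independent copies of $O=(W,A,Y)$, with $W=(W_0,\dots,W_{k-1})\in G^k$ and $A,Y$ binary. Write
$$V_0=W_0,\qquad V_j=W_j+W_{j-1}\quad(1\le j<k),\qquad V_k=W_{k-1}.$$
Then $V_0+\dots+V_k=0$. The model $\mathcal M$ consists of the distributions $P$ such that

1. $V_0,\dots,V_{k-1}$ are independent, $V_0$ is uniform, and the error $V_j$ has a density $f_j\le1/\delta$ for $1\le j<k$;
2. $P(A=1\mid W)=f_k(V_k)$, with $\delta\le f_k\le1-\delta$;
3. $E_P(Y\mid A=1,W)=f_0(V_0)$, with $\delta\le f_0\le1-\delta$.

The target parameter is
$$\Psi(P)=E_PE_P(Y\mid A=1,W)=\int f_0 .$$
The propensity score given the first measurement is $\pi=f_1*\dots*f_k$. At interior points of the model, the canonical gradient is
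$$D(P)(O)=\frac{A\{Y-f_0(V_0)\}}{\pi(V_0)} .$$
Indeed, this function is a score for $f_0$, represents the derivative of $\Psi$ along such scores, and is orthogonal to the remaining scores.

### 2.2 Initial estimators and risk

Let $\hat P\in\mathcal M$ satisfy the bounds above with $2\delta$ in place of $\delta$. It represents an estimator trained on separate data and is treated as deterministic. Define
$$\mathcal N=\{P\in\mathcal M:\ \|f_j-\hat f_j\|\le r\ \text{ for } j=0,\dots,k\}.$$
All of $\hat P$, $r$ and $d$ may depend on $n$, and estimators may use them. We assume throughout that
$$n^{-1/2}\le r\le(\log n)^{-1/2},\qquad d\ge(\log n)^2,\tag{2.1}$$
and that $n$ is large. The positive constants $c,C$, and the meaning of "large", depend only on $(k,\delta)$ unless stated otherwise.

An estimator $\psi_n$ is *efficient* if
$$\psi_n-\Psi(P)-P_nD(P)=o_P(n^{-1/2})\quad\text{uniformly over }\mathcal N,$$
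where $P_n$ is the empirical distribution. It has *order at most $\nu$* if it is a sum of integrable functions, each depending on at most $\nu$ observations. This class contains all U-statistics and V-statistics of order $\nu$ whose kernels do not depend on the sample.

Let $\mathcal R$ be the minimax root mean squared error over $\mathcal N$. Let $\mathcal R_\nu$ be the same quantity for estimators of order at most $\nu$.

## 3 Higher-order gradients of the counterfactual mean

**Lemma 1.** *There are kernels $D^{(1)}=D(\hat P),D^{(2)},\dots,D^{(k)}$, depending only on $\hat P$ and bounded by $C$, such that for all $P\in\mathcal N$,*
$$\Big|\Psi(P)-\Psi(\hat P)-\sum_{j=1}^k\frac1{j!}P^jD^{(j)}\Big|\le Cr^{k+1}.$$
*Each kernel has mean zero under $\hat P$ in every argument, and is a score at $\hat P$ in its first argument.*

These kernels are partial canonical gradients in the terminology of Carone et al. For $k=2$,
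$$D^{(2)}(o,o')=2D(\hat P)(o)\left[2-\frac{\hat f_2(v_0+v_1')+a'\hat f_1(v_0+v_2')}{\hat\pi(v_0)}\right].$$
Bounded kernels replace the indicator of a tie between covariates, as those authors anticipated. The formula holds even for $d=\infty$, when ties have probability zero.

Let $\mathbb U_n$ denote averaging over tuples of distinct observations, and define
$$\psi_{k,n}=\Psi(\hat P)+\sum_{j=1}^k\frac1{j!}\mathbb U_nD^{(j)}.$$

**Theorem 1.** *Uniformly over $\mathcal N$, the root mean square of $\psi_{k,n}-\Psi(P)-P_nD(P)$ is at most $C(r^{k+1}+rn^{-1/2})$. In particular, $\psi_{k,n}$ is efficient if $r=o(n^{-1/[2(k+1)]})$.*

## 4 Statistical limits

### 4.1 Arbitrary estimators

Write
$$B(t)=r^2(r\wedge t)^{k-1},\qquad\tau=(d/n)^{1/2}.$$

**Theorem 2.** *Under (2.1), for every initial estimator as in Section 2.2,*
$$c\{n^{-1/2}+B(\tau)\}\le\mathcal R\le C\{n^{-1/2}+B(\tau)\}.$$
*An efficient estimator exists if and only if $B(\tau)=o(n^{-1/2})$. When $d\ge n^{k/(k+1)}$, this is equivalent to $r=o(n^{-1/[2(k+1)]})$.*

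Thus the rate condition cannot be weakened in general, for any $k$. For $d=\infty$, the theorem also excludes an expansion of order $k+1$ with bounded kernels and remainder $O(r^{k+2})$. The corresponding U-statistic would violate the lower bound at $r=(\log n)^{-1/2}$.

Here is the idea behind the formula. Let $\chi_s(x)=(-1)^{s\cdot x}$, $h[s]=\int h\chi_s$ and $\Delta_j=f_j-\hat f_j$. When $\hat\pi$ is constant, the difficult part of the remainder is proportional to
$$\sum_s\Delta_0[s]\,\Delta_1[s]\cdots\Delta_k[s].$$
If all coefficients larger than $t$ can be located and corrected, what is left is of order $B(t)$. Among $2^d$ frequencies, a coefficient can be located only when it is of order $\tau$ or larger.

### 4.2 Estimators of a given order

**Theorem 3.** *Assume (2.1) and $r\le n^{-\rho}$ for a fixed $\rho>0$. For every initial estimator as in Section 2.2 and every $k\le\nu\le n$,*
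$$c\left\{\mathcal R+B\Big(\frac{rd}{\nu\log n}\Big)\right\}\le\mathcal R_\nu\le C\left\{\mathcal R+B\Big(\frac{rd}{\nu}\Big)\right\}.$$
*Here the constants, and the meaning of large $n$, may also depend on $\rho$.*

Raising the order from $k$ to $d/\log n$ therefore improves the risk by at most a constant factor. This holds for all choices of approximate gradients and bandwidths fixed before the sample is seen.

Suppose that $r=n^{-\rho}$, $d=\lceil n^\gamma\rceil$ and $\max(\rho_*,0)<\rho<\rho_k$. Then an efficient estimator exists, and the order needed for root-$n$ risk is, up to a factor $\log n$,
$$d\,(n^{1/2}r^{k+1})^{1/(k-1)}.$$

### 4.3 Example: second-order estimation

For $k=2$, the second-order estimator is efficient if $r=o(n^{-1/6})$. By Theorem 2, the exact requirement is
$$r=o\big(n^{-1/6}\vee d^{-1/4}\big).$$
Take $d=\lceil n^{1/5}\rceil$ and $r=n^{-1/10}$. Efficient estimation is possible. Yet every U-statistic of fixed order has maximal risk at least $cn^{-3/10}$, and root-$n$ risk requires order about $n^{2/5}$.

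## 5 Computational limits

The estimator that improves on $\psi_{k,n}$ inspects $2^d$ frequencies. We now ask whether any polynomial-time method can improve on it. Such a method may iterate targeting steps, refit nuisance functions and select tuning parameters from the data.

In *learning parity with noise* (LPN), one receives independent examples $(U,Z)$. Here $U$ is uniform on $\{0,1\}^{d_0}$, $Z\in\{-1,1\}$, and $E(Z\mid U)=\eta\chi_s(U)$. The integer $1/\eta$ is known and $s$ is unknown. Call LPN *easy* if a randomized algorithm recovers every $s$ with probability at least $2/3$ in time polynomial in $d_0/\eta$. It is a standard conjecture that no such algorithm exists, even for $\eta=1/2$. For that case, Blum et al. (2003) achieve time $2^{O(d_0/\log d_0)}$.

Let $P^\circ$ be the uniform distribution of $O$. Its nuisance functions are constant.

**Theorem 4.** *Let $\hat P=P^\circ$, $r=n^{-\rho}$ and $d=\lceil n^\gamma\rceil$. The following are equivalent.*

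1. *For some rational $\rho\in(0,\rho_k)$ and $\gamma>0$, a randomized polynomial-time estimator has error $o_P(r^{k+1})$ uniformly over $\mathcal N$.*
2. *LPN is easy.*

Hence, if LPN is not easy, no polynomial-time estimator is uniformly root-$n$ consistent for any such $\rho$, however small $\gamma$ is. For $\rho>\rho_k$, the estimator $\psi_{k,n}$ is efficient and averages $O(n^k)$ explicit kernel values.

## 6 Concluding remarks

In this model, the exponent $1/[2(k+1)]$ is the statistical limit when $d$ is large. When $d$ is a smaller power of $n$, it remains the limit for gradients of fixed order and, if LPN is hard, for polynomial-time methods.

The model is an example, and the upper bounds use the known uniform law of the first measurement. All statements are uniform over a neighborhood of $\hat P$. Our estimators are of one-step type, and we do not show that a likelihood-based targeting step attains the same bounds. Theorem 3 concerns mean squared error, leaves a logarithmic gap, and does not cover nonlinear procedures such as TMLE itself. The lower bounds in Theorems 2 and 4 do cover such procedures.

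## References

S. Balakrishnan, E.H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50, 2003.

T.T. Cai and M.G. Low. Nonquadratic estimators of a quadratic functional. *Annals of Statistics*, 33, 2005.

M. Carone, I. Díaz, and M.J. van der Laan. Higher-order targeted minimum loss-based estimation. U.C. Berkeley Division of Biostatistics Working Paper 331, 2014.

V. Feldman, P. Gopalan, S. Khot, and A.K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39, 2009.

E.W. Frees. Estimating densities of functions of observations. *Journal of the American Statistical Association*, 89, 1994.

J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

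V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 2021.

D. Kunisky, A.S. Wein, and A.S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: power and limitations. *International Conference on Machine Learning*, 2018.

A. Nemirovski. Topics in non-parametric statistics. In *Lecture Notes in Mathematics* 1738. Springer, 2000.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

J. Pfanzagl. *Asymptotic Expansions for General Statistical Models*. Springer, 1985.

J.M. Robins, L. Li, E. Tchetgen Tchetgen, and A.W. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 2008.

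Z. Wang and M.J. van der Laan. Higher-order efficient estimators: a review and simulation-based benchmark study. arXiv:2606.01674, 2026.

## Appendix: proofs of theorems and lemmas

For a statistic $X$, write $\|X\|_P=(E_PX^2)^{1/2}$.

We use one classical fact. If a polynomial $q$ of degree at most $M$ is bounded by $\varepsilon$ on $[\lambda-h,\lambda+h]$, then
$$|q^{(i)}(\lambda)|/i!\le\varepsilon\{eM/(ih)\}^i,\qquad i\ge1.\tag{A.1}$$
Indeed, the Bernstein–Walsh inequality gives $|q(\lambda+hz)|\le\varepsilon(|z|+\sqrt{1+|z|^2})^M\le\varepsilon e^{M|z|}$ for complex $z$. Now apply Cauchy's estimate on $|z|=i/M$.

### Proof of Lemma 1

Put $\omega_j=1$ for $1\le j<k$, and $\omega_k=A$. Both $V_0$ and $V_k$ are uniform throughout $\mathcal M$. Hence, for bounded $h$,
$$P[\omega_jh(V_j)]=\int hf_j\quad(j\ge1),\qquad P[D(\hat P)h(V_0)]=\int\Delta_0\frac{\pi}{\hat\pi}h.\tag{A.2}$$

Let $J$ be a nonempty proper subset of $\{1,\dots,k\}$, and let $\hat f_{J^c}$ be the convolution of the $\hat f_j$ over its complement. Obtain $K_{J,x}$ from the function
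$$(o_j)_{j\in J}\mapsto\frac1{\hat\pi(x)}\,\hat f_{J^c}\Big(x+\sum_{j\in J}V_j(o_j)\Big)\prod_{j\in J}\omega_j(o_j)$$
by centering each argument under $\hat P$. This kernel is bounded, since $\hat f_{J^c}\le1/\delta$ and $\hat\pi\ge\delta$.

Set $u_J(x)=P^{|J|}K_{J,x}$. By (A.2), $\hat\pi u_J$ is the convolution of $\hat f_{J^c}$ with the $\Delta_j$, $j\in J$. With $\Gamma=\Delta_1*\dots*\Delta_k$, expanding $\pi$ and applying Young's inequality gives
$$u:=\frac\pi{\hat\pi}-1=\sum_Ju_J+\frac\Gamma{\hat\pi},\qquad|u_J|\le Cr^{|J|},\qquad|\Gamma|\le r^k.\tag{A.3}$$

With $x=V_0(o_1)$, define
$$D^{(j)}(o_1,\dots,o_j)=j!\,D(\hat P)(o_1)\sum(-1)^l(K_{J_1,x}\otimes\dots\otimes K_{J_l,x})(o_2,\dots,o_j).$$
The sum is over all sequences with $|J_1|+\dots+|J_l|=j-1$. The boundedness, centering and score properties are immediate. By (A.2),
$$\sum_{j=1}^k\frac1{j!}P^jD^{(j)}=\int\Delta_0(1+u)H,\qquad H=\sum_{|J_1|+\dots+|J_l|<k}(-1)^lu_{J_1}\cdots u_{J_l}.$$
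Give $u_J$ weight $|J|$. Then $H$ is the geometric series for $(1+\sum_Ju_J)^{-1}$ without its terms of weight $k$ or more. So (A.3) gives $|(1+u)H-1|\le Cr^k$. Since $\int\Delta_0=\Psi(P)-\Psi(\hat P)$, the lemma follows. ∎

### Proof of Theorem 1

The bias is bounded by Lemma 1. By (A.2), integrating any one argument of $D^{(j)}$ against $P$ leaves a function bounded by $Cr$. Hoeffding's variance formula thus gives
$$\operatorname{Var}_P(\mathbb U_nD^{(j)})\le C(r^2/n+n^{-2}),\qquad j\ge2.$$
Also $P\{D(\hat P)-D(P)\}^2\le Cr^2$ by (A.3). The claim follows because $r\ge n^{-1/2}$. ∎

### Two lemmas for the lower bounds

In the lower bounds of Theorems 2 and 3, if $d>n^2$ we use only frequencies supported on the first $n^2$ coordinates and read $d$ as $n^2$. This changes none of the claimed bounds.

Call $P\in\mathcal M$ *good* if, for every $j$, we have $\|f_j-\hat f_j\|\le r/2$ and the set
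$$S_j=\{|f_j-\hat f_j|\le\delta/2\}$$
has uniform measure at least $1-n^{-5}$.

Let $\theta=(s,\zeta_0,\dots,\zeta_k)$, where $s$ is a uniform frequency. The signs $\zeta_j$ are independent of $s$ and uniform subject to $\prod_j\zeta_j=1$. For good $P$, put
$$h_0=1_{S_0},\qquad h_j=f_j1_{S_j}\ \ (j\ge1),\qquad\kappa_j=\frac{\int h_j\chi_s}{\int h_j}.$$
The denominators are at least $\delta/2$. Define $P_{\theta,\lambda}$ by
$$f_j^{\theta,\lambda}=f_j+\lambda\zeta_jh_j(\chi_s-\kappa_j)-1\{j=0\}\lambda^{k+1}h_0,$$
keeping the law of $Y$ given $A=0$ and $W$ unchanged.

Let $|\lambda|\le\lambda_*:=\delta r/6$. Each $f_j$ then changes only on $S_j$, and by at most $r/2\le\delta/2$. Densities remain nonnegative and normalized. Consequently
$$P_{\theta,\lambda}\in\mathcal N,\qquad\Psi(P_{\theta,\lambda})=\Psi(P)-\lambda^{k+1}\int h_0.\tag{A.4}$$
Write $L_{\theta,\lambda}=dP_{\theta,\lambda}/dP$, and expand the mixture likelihood ratio as
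$$\bar L(\lambda)=E_\theta\prod_{l=1}^nL_{\theta,\lambda}(O_l)=1+\sum_{i\ge1}\lambda^i\bar L_i .$$

**Lemma 2.** *Let $P$ be good and $\ell=\lfloor d/(10\log n)\rfloor$.*

*(a) If $0\le t\le\lambda_*\wedge c\tau$, then $\|\bar L(t)-1\|_P\le Cn^{-2}$.*

*(b) If $1\le i\le\ell$, then $\|\bar L_i\|_P\le Cn^{-2}$.*

*Proof.* Put $\xi_j=\zeta_j1_{S_j}(V_j)\{\chi_s(V_j)-\kappa_j\}$. Let $\alpha_j=1$ for $j<k$, and
$$\alpha_k=\frac{A-f_k(V_k)}{1-f_k(V_k)},\qquad\beta=\frac{A\{Y-f_0(V_0)\}}{f_0(V_0)\{1-f_0(V_0)\}}.$$
Then
$$L_{\theta,\lambda}=\{1+\lambda\beta\xi_0-\lambda^{k+1}\beta1_{S_0}(V_0)\}\prod_{j=1}^k(1+\lambda\alpha_j\xi_j).$$
This is a polynomial in $\lambda$ of degree at most $2k+1$, with bounded coefficients.

Replace every $1_{S_j}$ by 1 and every $\kappa_j$ by 0. Each coefficient changes by at most $C(n^{-5}+\sum_j|\kappa_j|)$ in $L^1(P)$. In the resulting polynomial, the term containing all $k+1$ characters equals $\lambda^{k+1}\beta$, because $\sum_jV_j=0$, $\prod_j\zeta_j=1$ and $\alpha_k\beta=\beta$. It cancels the term $-\lambda^{k+1}\beta$. The polynomial therefore has the form
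$$1+\sum_Jc_J\,\chi_s(V_J),\qquad V_J=\sum_{j\in J}V_j,\tag{A.5}$$
where $J$ now ranges over nonempty proper subsets of $\{0,\dots,k\}$. Each $c_J$ is a polynomial in $\lambda$ without constant term. Its coefficients are bounded functions of $O$ and the signs, and do not depend on $s$.

For an independent copy $\theta'$, let $\Xi(\lambda,\lambda')=P[L_{\theta,\lambda}L_{\theta',\lambda'}]$. Write $|\cdot|_1$ for the sum of the absolute coefficients of a polynomial. Fix $\theta'$ and the signs in $\theta$. Since $\Xi-1=P[(L_{\theta,\lambda}-1)L_{\theta',\lambda'}]$,
$$|\Xi-1|_1\le Cn^{-5}+C\sum_j|\kappa_j|+\sum_{(F,J)}\big|P[F\chi_s(V_J)]\big|.$$
The last sum has at most $C$ terms, and each $F$ is bounded and does not depend on $s$.

For each $J$, the functions $\chi_s(V_J)$ are orthonormal under the uniform law of $W$. The actual law of $W$ has bounded density. Bessel's inequality therefore gives
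$$\sum_s\big(P[F\chi_s(V_J)]\big)^2\le C,\qquad\sum_s\kappa_j^2\le C.$$
Hence $|\Xi-1|_1\le Cn^{-5}$ for all but $Cn^{10}$ values of $s$. It follows that $|\Xi^n-1|_1\le Cn^{-4}$, except on an event of probability at most $Cn^{10}2^{-d}$.

Two further bounds hold for every pair $(\theta,\theta')$. First,
$$0\le\Xi(t,t)=1+P[(L_{\theta,t}-1)(L_{\theta',t}-1)]\le1+Ct^2.$$
Second, the coefficient of $(\lambda\lambda')^i$ in $\Xi^n$ is at most $(Cn)^{2i}$ in absolute value, since $L_{\theta,\lambda}$ is dominated coefficientwise by $e^{C\lambda}$. Using $E_P\bar L(\lambda)\bar L(\lambda')=E_{\theta,\theta'}\Xi^n$, we obtain
$$\|\bar L(t)-1\|_P^2\le Cn^{-4}+Cn^{10}2^{-d}e^{Cnt^2},$$
$$\|\bar L_i\|_P^2\le Cn^{-4}+Cn^{10}2^{-d}(Cn)^{2i}.$$
Under the hypotheses, $e^{Cnt^2}$ and $(Cn)^{2i}$ are at most $e^{0.3d}$. Both claims follow from $d\ge(\log n)^2$. ∎

We now repeat the perturbation. Fix a small $c_1\le\delta/6$. For $0<t\le c_1r$, put $m=\lfloor c_1^2r^2/t^2\rfloor$ and start from $P^{(0)}=\hat P$. If $P^{(i)}$ is good, let $P^{(i+1)}=(P^{(i)})_{\theta,t}$ with a fresh $\theta$. Otherwise let $P^{(i+1)}=P^{(i)}$.

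**Lemma 3.** *If $c_1$ is small enough, all $P^{(i)}$ lie in $\mathcal N$. The difference $\Psi(\hat P)-\Psi(P^{(m)})$ is nonnegative, and is at least $cr^2t^{k-1}$ with probability at least $1/2$.*

*Proof.* Membership and nonnegativity follow from (A.4).

For each $j$ and $x$, the process $f_j^{(i)}(x)-\hat f_j(x)$ is the sum of a martingale $X_j^{(i)}(x)$ and a drift. The martingale increments are at most $2t/\delta$ in absolute value. The total drift is at most $mt^{k+1}\le r/4\le\delta/4$.

Since $E\|X_j^{(m)}\|^2\le4c_1^2r^2/\delta^2$, Markov's inequality gives
$$\Pr(\|X_j^{(m)}\|>r/4)\le64c_1^2/\delta^2.$$
By Azuma's inequality and $r^2\le1/\log n$, for small $c_1$,
$$\Pr(|X_j^{(m)}(x)|>\delta/4)\le2\exp\{-\delta^4/(128c_1^2r^2)\}\le2n^{-6}.$$
So the set of such $x$ has measure above $n^{-5}$ with probability at most $2/n$.

It follows that $P^{(m)}$ is good with probability at least $1/2$. The chain stops at the first state that is not good, so on this event all $m$ steps were taken. Each lowers $\Psi$ by at least $t^{k+1}/2$. ∎

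### A lemma for the upper bounds

**Lemma 4.** *Fix $c'>0$. There is $C_2$ such that, if $C_2\tau\le t\le r$, one can construct from $c'n$ observations an estimator $\hat u$ of the function $u$ in (A.3) with the following properties. Each $\hat u(x)$ has order at most $Cdr/t$, and uniformly over $\mathcal N$,*
$$\sup_x\|\hat u(x)\|_P\le Cr,\qquad E_P\|\hat u-u\|^2\le C(r^2t^{2k-2}+n^{-1}).$$
*The constants may depend on $c'$.*

*Proof.* Estimate $u_J(x)$ by the U-statistic with kernel $K_{J,x}$. It is unbiased and has variance at most $C/n$. It remains to estimate $\Gamma$, whose Fourier coefficients are $\Gamma[s]=\prod_{j=1}^k\Delta_j[s]$. We use a polynomial version of thresholding.

*A weak test.* Let $M$ be the smallest odd integer at least $r/t$, and let $T_M$ be the Chebyshev polynomial of degree $M$. Define the polynomials
$$F(\lambda)=\frac{T_M(\lambda/2r)}{M\lambda/2r},\qquad a(\lambda)=\frac34-\frac12F(\lambda)^2.$$
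Since $|T_M(\sin\phi)|=|\sin M\phi|$, we have $|F(0)|=1$ and $|F(\lambda)|\le1\wedge(2t/|\lambda|)$ on $[-2r,2r]$. Thus $a\in[1/4,3/4]$ on that interval. By (A.1), the Taylor coefficients of $a$ at any $|\lambda|\le r$ satisfy $|a_i(\lambda)|\le\{6e/(it)\}^i$. Hence
$$a(\lambda)\le\tfrac38\ \text{ if }|\lambda|\le t/150,\qquad a(\lambda)\ge\tfrac58\ \text{ if }4t\le|\lambda|\le r.$$

Fix $j\ge1$ and $s$. By (A.2), the variable $Z=\omega_j\chi_s(V_j)-\hat f_j[s]$ has mean $\lambda=\Delta_j[s]\in[-r,r]$ and variance at most 1. Using a block of $N$ observations, replace each power $\lambda^i$ in $a$ by the U-statistic with kernel $Z_1\cdots Z_i$. The result equals
$$\hat a=\sum_ia_i(\lambda)\,\mathbb U_N[(Z_1-\lambda)\cdots(Z_i-\lambda)].$$
It is unbiased for $a(\lambda)$. When $Nt^2$ is large enough, $N$ exceeds the degree of $a$ and
$$\operatorname{Var}\hat a\le\sum_{i\ge1}a_i(\lambda)^2\binom Ni^{-1}\le\sum_{i\ge1}\Big(\frac{36e^2}{Nt^2}\Big)^i\le\frac3{16}.$$

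*Amplification.* Compute $\hat a$ on each of $100d+1$ disjoint blocks of size $N\asymp n/d$. A large $C_2$ makes $Nt^2$ large. Let $\sigma_{j,s}$ be the multilinear extension of the majority function on $\{0,1\}^{100d+1}$, evaluated at these values.

For a multilinear $\phi$ and independent inputs with mean $a$ and variance $v$,
$$E\phi^2=\sum_S\{\partial_S\phi(a,\dots,a)\}^2v^{|S|}.$$
This is nondecreasing in $v$. Here $v\le3/16\le a(1-a)$, so we may compare with Bernoulli($a$) inputs. Both $\|\sigma_{j,s}\|_P$ and $\|1-\sigma_{j,s}\|_P$ are therefore at most 1. By Hoeffding's inequality,
$$\|\sigma_{j,s}\|_P\le4^{-d}\ \text{ if }|\Delta_j[s]|\le t/150,\qquad\|1-\sigma_{j,s}\|_P\le4^{-d}\ \text{ if }|\Delta_j[s]|\ge4t.$$

*The estimator.* Let $\bar\Delta_j[s]$ be a sample mean of $Z$. Using disjoint subsamples for the $2k$ statistics involved, set
$$\hat\Gamma[s]=\Big\{1-\prod_{j=1}^k(1-\sigma_{j,s})\Big\}\prod_{j=1}^k\bar\Delta_j[s].$$
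Its order is at most $Cdr/t$. Let $z_s=\max_{j\ge1}|\Delta_j[s]|$, so that $\sum_sz_s^2\le kr^2$. Independence and $t\ge n^{-1/2}$ give the following bounds.

- If $z_s\le t/150$, then $\|\hat\Gamma[s]\|_P\le C4^{-d}$.
- If $z_s>t/150$, then $\|\hat\Gamma[s]\|_P\le Cz_s^k$.
- If $z_s\ge4t$, then $\|\hat\Gamma[s]-\Gamma[s]\|_P\le C(z_s^{k-1}n^{-1/2}+4^{-d})$.

Since $k\ge2$ and $|\Gamma[s]|\le z_s^k$, in all cases
$$\|\hat\Gamma[s]\|_P\le C(z_s^2+4^{-d}),\qquad\|\hat\Gamma[s]-\Gamma[s]\|_P\le C\{z_s(t^{k-1}+n^{-1/2})+4^{-d}\}.$$
Put $\hat\Gamma=\sum_s\hat\Gamma[s]\chi_s$. Summing the first bound gives $\|\hat\Gamma(x)\|_P\le Cr^2$. The second bound and Parseval's identity give $E_P\|\hat\Gamma-\Gamma\|^2\le C(r^2t^{2k-2}+n^{-1})$. Substituting the estimators of $u_J$ and $\Gamma$ in (A.3) defines $\hat u$ and proves the lemma. ∎

### Proof of Theorem 2

*Upper bound.* Split the sample into halves. Suppose one half gives an estimator $w$ of $1/\pi$ such that
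$$E_P\|w-1/\pi\|^2\le C(r^2t^{2k-2}+n^{-1}).\tag{A.6}$$
Let $\tilde D=A\{Y-\hat f_0(V_0)\}w(V_0)$, and let $P_n'$ be the empirical distribution of the other half. Then
$$\int\hat f_0+P_n'\tilde D-\Psi(P)-P_n'D(P)=(P_n'-P)\{\tilde D-D(P)\}+\int\Delta_0(\pi w-1).\tag{A.7}$$
The first term on the right has root mean square at most $Crn^{-1/2}$. The second is at most $r\|w-1/\pi\|$ in absolute value. Exchange the halves and average, weighting by their sizes. The resulting estimator satisfies
$$\|\psi_n-\Psi(P)-P_nD(P)\|_P\le C(r^2t^{k-1}+rn^{-1/2}).\tag{A.8}$$

If $t=C_2\tau\le r$, take $\hat u$ from Lemma 4, truncate $\hat\pi(1+\hat u)$ to $[\delta,1]$, and let $w$ be its reciprocal. Then (A.6) holds. If $C_2\tau>r$, use Theorem 1. This proves the upper bound and the sufficiency of $B(\tau)=o(n^{-1/2})$.

*Lower bound.* Compare $\hat P$ with the distribution obtained by adding $\delta n^{-1/2}/2$ to $\hat f_0$. Their chi-squared divergence is at most $1/(4n)$, so the two-point method gives $\mathcal R\ge cn^{-1/2}$.

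Next apply Lemma 3 with $t=c_1(r\wedge\tau)$, so that $m\le n$. By Lemma 2(a), each step changes the mixture law of the sample by at most $Cn^{-2}$ in total variation. Hence
$$\mathrm{TV}\big(\hat P^{\,n},\ E(P^{(m)})^n\big)\le C/n.\tag{A.9}$$
Let $b=cB(\tau)$ be the decrease in $\Psi$ from Lemma 3. Suppose $\psi_n$ has maximal root mean squared error $\varepsilon$. The event $\{\psi_n\le\Psi(\hat P)-b/2\}$ has probability at most $4\varepsilon^2/b^2$ under $\hat P$. Under the mixture, its probability is at least $(1-4\varepsilon^2/b^2)/2$. By (A.9), $\varepsilon\ge b/4$.

*Necessity for efficiency.* Suppose $\psi_n$ is efficient and $n^{1/2}b\ge b_0>0$ along a subsequence. The functions $D(P)$ are uniformly bounded, with variances bounded away from zero, so the central limit theorem holds uniformly.

The event $\{\psi_n\le\Psi(\hat P)\}$ then has probability $1/2+o(1)$ under $\hat P$. By Lemma 3, its probability under the mixture is at least $1/4+\Phi(cb_0)/2+o(1)$, where $\Phi$ is the standard normal distribution function. This contradicts (A.9).

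Finally, $d\ge n^{k/(k+1)}$ means $\tau\ge n^{-1/[2(k+1)]}$, which gives the last assertion. ∎

### Proof of Theorem 3

*Upper bound.* Take $t=C_3\max(\tau,rd/\nu)$ with $C_3$ large. If $t>r$, use $\psi_{k,n}$. Otherwise let $K=\lceil1/\rho\rceil$, and construct independent copies $\hat u_1,\dots,\hat u_K$ from Lemma 4 on disjoint parts of one half of the sample. Set
$$w=\frac1{\hat\pi}\sum_{l=0}^K(-1)^l\hat u_1\cdots\hat u_l.$$
Telescoping, independence and the pointwise bound in Lemma 4 give
$$\|(\hat u_1\cdots\hat u_l-u^l)(x)\|_P\le C\|(\hat u_1-u)(x)\|_P.$$
Truncating the series for $(1+u)^{-1}$ costs at most $Cr^{K+1}\le C/n$. So (A.6) and (A.8) hold. The resulting estimator has order at most $1+CKdr/t$, which is at most $\nu$ for large $C_3$. Together with the lower bound in Theorem 2, this gives the claim.

*Lower bound.* Let $\psi_n$ have order at most $\nu$ and maximal root mean squared error $\varepsilon$. For good $P$, the function
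$$\mu(\lambda)=E_\theta E_{P_{\theta,\lambda}}\psi_n=\sum_i\mu_i\lambda^i$$
is a polynomial of degree at most $M=(2k+1)\nu$.

For $i\ge1$ we have $\mu_i=E_P[\{\psi_n-\Psi(P)\}\bar L_i]$. So Lemma 2(b) gives $|\mu_i|\le C\varepsilon n^{-2}$ for $1\le i\le\ell$.

By (A.4), the polynomial $\mu(\lambda)-\Psi(P)+\lambda^{k+1}\int h_0$ is an average of biases. It is therefore bounded by $\varepsilon$ on $[-\lambda_*,\lambda_*]$. By (A.1),
$$|\mu_i|\le\varepsilon\{eM/(i\lambda_*)\}^i\quad\text{for }i>k+1.$$

For large $n$, we have $\ell\ge d/(20\log n)\ge(\log n)/20\ge k+1$. Choose
$$t=c_2r\min\{1,d/(\nu\log n)\},$$
with $c_2\le c_1$ so small that $eMt/(\ell\lambda_*)\le e^{-40}$. Then
$$|\mu(t)-\mu(0)|\le C\varepsilon n^{-2}+\varepsilon\sum_{i>\ell}e^{-40i}\le C\varepsilon n^{-2}.$$

If $t\ge n^{-1/2}$, the chain in Lemma 3 has $m\le n$ steps. The mean of $\psi_n$ thus changes by at most $C\varepsilon/n$ along the chain, while the mean of $\Psi$ falls by at least $cr^2t^{k-1}$. The bias at each end is at most $\varepsilon$, so $\varepsilon\ge cr^2t^{k-1}$.

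If $t<n^{-1/2}$, the same conclusion follows from $\varepsilon\ge\mathcal R\ge cn^{-1/2}$. Combining it with $\varepsilon\ge\mathcal R$ completes the proof. ∎

### Proof of Theorem 4

*Statement 1 implies statement 2.* Take $P=P^\circ$, all signs $\zeta_j=1$, and $s\ne0$. Then $S_j=G$ and $\kappa_j=0$, so (A.5) is exactly the likelihood ratio. Each $c_J$ depends only on $(A,Y,\lambda)$, and $|c_J|\le C\lambda$. Let $\lambda$ be a power of 2 in $[\lambda_*/2,\lambda_*]$. Let $K=2^{k+1}-2$ be the number of sets $J$.

Given an LPN instance, choose $n$ polynomial in $d_0/\eta$ and large enough that $d>d_0$ and $K|c_J|\le\eta$ for all $J$. Pad $U$ with uniform bits to length $d$, and multiply $Z$ by $(-1)^{U_d}$. The secret $s$ is now nonzero. Generate an observation as follows.

1. Draw $(A,Y)$ and $J$ uniformly.
2. With probability $K|c_J|/\eta$, draw examples until $Z=\operatorname{sign}c_J$, and keep that $U$. Otherwise draw $U$ uniformly.
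3. Draw $W$ uniformly subject to $V_J=U$.

Given $(A,Y,J)$, the variable $U$ has density $1+Kc_J\chi_s$. Averaging over $J$ yields (A.5). The simulated law therefore lies in $\mathcal N$ and has $\Psi=1/2-\lambda^{k+1}$. If the labels are instead independent fair signs, the simulated law is $P^\circ$, with $\Psi=1/2$. Since $\lambda\asymp r$, the estimator in statement 1 distinguishes the two cases with probability at least $2/3$ for large $n$.

To recover $s_i$ for $i\le d_0$, first replace $U_i$ by a fresh bit in every example. This leaves the law unchanged if $s_i=0$, and makes the labels independent fair signs if $s_i=1$. Repetition and majority vote recover all $d_0$ bits with high probability. The expected running time is polynomial, and stopping after a large multiple of it preserves success probability $2/3$.

*Statement 2 implies statement 1.* We follow the projection argument of Feldman et al. (2009). Put $\eta=1/\lceil r^{-2}\rceil$. Let $T$, polynomial in $d/\eta$, bound the running time of the LPN algorithm, and stop it after $T$ steps on any input.

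The examples $(U,Z)=(V_k,2A-1)$ have $U$ uniform and regression function $h=2f_k-1$. Fix $s^*$ with $|h[s^*]|\ge\eta$, and choose $l$ with $200T^2\le2^l\le400T^2$.

In one trial, draw uniform $x_1,\dots,x_l\in G$ and uniform bits $b_1,\dots,b_l$. Draw $a$ uniformly from the multiples of $1/(10T)$ in $[-1,1]$. Transform each of $T$ new examples into
$$\Big(U+\sum_ie_ix_i,\ \ Z\,\xi\,(-1)^{\sum_ie_ib_i}\Big),$$
using fresh fair bits $e_i$ and a fresh sign $\xi$ of mean $a$. Run the LPN algorithm on the transformed examples.

Their regression function is $a\sum_sh[s]\chi_s$, where the sum is over the frequencies with $s\cdot x_i=b_i$ for all $i$. Frequencies survive pairwise independently, each with probability $2^{-l}$. So, with probability at least $2^{-l-1}$, the frequency $s^*$ survives and the other survivors satisfy $\sum h[s]^2\le(10T)^{-2}$. Independently, $|ah[s^*]-\eta|\le1/(10T)$ with probability at least $1/(21T)$.

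On these events, the $T$ examples are within total variation $1/10$ of LPN examples with secret $s^*$. A trial thus returns $s^*$ with probability at least $cT^{-3}$.

Choose $\gamma=\rho<1/(4k)$ rational and so small that $CT^4\log n\le n^{1/2}$ for large $n$. At most $\eta^{-2}\le n$ frequencies satisfy $|h[s]|\ge\eta$. Hence $CT^3\log n$ trials, using at most $n^{1/2}$ observations, give a list containing all of them with probability tending to one uniformly. Add $0$ to the list.

On a fresh third of the sample, estimate $\pi[s]=\prod_{j=1}^kf_j[s]$ for each listed $s$ by a product of sample means. Set the other coefficients to zero and truncate the resulting function to $[\delta,1]$. The listed coefficients contribute an $L^2$ error of $O_P(n^{-1/4})$. Because $\hat P=P^\circ$, we have $f_j[s]=\Delta_j[s]$ for $s\ne0$. The omitted coefficients therefore contribute at most $\eta r^{k-1}\le r^{k+1}$.

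Let $w$ be the reciprocal of this estimate, and apply (A.7) on the remaining observations. The resulting estimator runs in polynomial time, and its error is
$$O_P(n^{-1/2}+rn^{-1/4}+r^{k+2})=o_P(r^{k+1})$$
uniformly over $\mathcal N$. ∎
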